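\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\freq}{\mathsf{f}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}_{\mathsf f}}

\title{A fixed-point proof of the period-averaged steady-state bounds for extracellular serotonin under a positivity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serotonin is released in pulses from axonal varicosities, spreads by diffusion, and is recovered by saturable transporters. For an integro-ODE model of this process, Pelz, Janu\v{s}onis, and Handy stated that periodic firing produces a unique non-negative period-averaged steady-state, and bounded it from both sides. We give a short proof based on one fixed-point equation. Banach's theorem yields existence, uniqueness, and non-negativity together, and the mean of the equation yields the bounds. The proof assumes a positivity condition on the linear response. We verify this condition in the regime for which the model was derived, namely for sufficiently small varicosity neighborhoods with the other parameters fixed. The condition cannot be dropped: it is necessary for the result to hold for all firing sets, release amounts, and pulse widths, and the unrestricted statement fails for three varicosities.
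\end{abstract}

\section{Introduction}

Serotonin reaches brain tissue through thin fibers whose swellings, called varicosities, both release it and take it up. Release occurs in brief pulses, whereas uptake is continuous and saturates at high concentrations. The amount that remains near a varicosity, averaged over a firing cycle, therefore depends on the timing of release as well as on diffusion from neighboring sites.

Compartmental-reaction diffusion systems describe such processes by coupling small, well-mixed compartments through a diffusing field. Gou and Ward \cite{GW} analyzed their steady-states in two dimensions by strong localized perturbation theory, and Pelz and Ward \cite{PW} reduced the time-dependent problem to integro-ODEs in the limit of small compartment radius $\varepsilon$. Pelz, Janu\v{s}onis, and Handy \cite{PJH} adapted this reduction to serotonin. Their main new result, \cite[Proposition 3.4]{PJH}, states that the period-averaged system has a unique non-negative steady-state, which lies above the equilibrium for constant release and below the equilibrium without uptake.

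Their argument, the only one we know of, combines a commutation lemma, the long-time limits of \cite{PW}, a real-analyticity argument for inverting the coupling matrix, and a return to the underlying PDE for non-negativity. It then appeals to Jensen's inequality for the lower bound and to monotonicity for existence and uniqueness. These last steps need a comparison principle and a closed equation, which are not supplied. In fact, the statement is false if the parameters are unrestricted.

In the present article, we move the unsaturated uptake into the linear part of the system. The remaining nonlinearity $h$ is increasing and convex, and the steady-state problem becomes $u=R*(s+h(u))$, where $s$ is the release rate and $R$ is a periodic response kernel. Under a positivity condition \eqref{P}, this is the fixed-point equation of an order-preserving contraction, and the result follows. Condition \eqref{P} holds as $\varepsilon\to0$ with the other parameters fixed, which is the standing regime of \cite[Corollary 3.2]{PJH}. It also describes exactly those parameters for which the result holds for all firing sets, release amounts, and pulse widths.

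The model, the bounds, and the idea of using Jensen's inequality are due to \cite{PJH}, and the transform of the memory equation appears in \cite[(3.41)]{PW}. Adding a linear term to obtain a monotone iteration is a classical device \cite{Sattinger,Amann}. For ODEs, Katriel \cite{Katriel} studied periodic solutions of periodically fed enzyme reactions. Massas and Margaliot \cite{MM} compared periodic with constant input by passing Jensen gaps through a feedforward cascade, and our lower bound applies the same principle to a system with feedback.

Section~\ref{sec:model} recalls the model and its averaged form. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:range} and Appendix~\ref{app} concern the necessity of the hypothesis and are not used in that proof. Section~\ref{sec:disc} discusses the scope of the result.

\section{Model setup}\label{sec:model}

Consider $N$ varicosities at distinct points $x_j\in\mathbb R^2$, each with a neighborhood of radius $\varepsilon$. Vector and matrix inequalities are entrywise, and scalar functions act on vectors componentwise. The reduced system \cite[(9)]{PJH} for the serotonin amounts $u(t)\in\mathbb R^N$ and the diffusive fluxes $B(t)\in\mathbb R^N$ is
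\begin{subequations}\label{sys}
\begin{align}
u'&=-g(u)+s(t)+B,\qquad g(x):=\frac{Vx}{K+x},\label{sysa}\\
\int_0^tE_1(\sigma\tau)B'(t-\tau)\,d\tau&=\eta B+\gamma u+\int_0^tG(\tau)B(t-\tau)\,d\tau.\label{sysb}
\end{align}
\end{subequations}
Here $E_1$ is the exponential integral, the matrix $G$ has zero diagonal, and
\[
G_{jk}(\tau):=\frac{e^{-\sigma\tau}}{\tau}e^{-|x_j-x_k|^2/(4D\tau)}\quad(j\ne k),\qquad
\eta:=-\log\frac{\varepsilon^2\sigma e^{2\gamma_e}}{4D},\qquad \gamma:=4\pi Dc,
\]
with $D,\sigma,c,V,K>0$ and Euler's constant $\gamma_e$. The constants $\eta,\gamma$ are written $\eta_\infty,\gamma_\infty$ in \cite{PJH}. A subset of the varicosities, with indicator vector $\one$, fires at frequency $\freq=1/T$ with arbitrary phases $t_j$:
\[
s_j(t):=r\,(\one)_j\sum_{l\in\mathbb Z}\delta_\theta(t-t_j-lT),
\]
where $r>0$ and $\delta_\theta$ is the centered Gaussian density with standard deviation $\theta>0$. The coupling matrix $M:=\eta I+\int_0^\infty G(\tau)\,d\tau$ has entries \cite[(10.32.10)]{DLMF}
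\[
M_{jj}=\eta,\qquad M_{jk}=2K_0\big(\sqrt{\sigma/D}\,|x_j-x_k|\big)>0\quad(j\neq k).
\]

\subsection{Period-averaged dynamics}

Let $\sfE_t[y]:=\freq\int_t^{t+T}y$. For an integrable kernel $k$, Fubini's theorem shows that the average of $\int_0^tk(\tau)y(t-\tau)\,d\tau$ differs from $\int_0^tk(\tau)\sfE_{t-\tau}[y]\,d\tau$ by at most $\sfE_0[|y|]\int_t^{t+T}|k|$. Hence, as $t\to\infty$, the average of \eqref{sys} takes the long-time form
\begin{equation}\label{ave}
\begin{aligned}
\frac{d}{dt}\sfE_t[u]&=-\sfE_t[g(u)]+r\freq\one+\sfE_t[B],\\
\freq\int_0^tE_1(\sigma\tau)\big(B(t-\tau+T)-B(t-\tau)\big)\,d\tau
&=\eta\sfE_t[B]+\gamma\sfE_t[u]+\int_0^tG(\tau)\sfE_{t-\tau}[B]\,d\tau+o(1).
\end{aligned}
\end{equation}
This is the form asserted in \cite[Proposition 3.4]{PJH}, with a factor $\freq$ restored on the left.

System \eqref{ave} is not closed, because $\sfE_t[u]$ does not determine $\sfE_t[g(u)]$. Its steady-states must therefore be defined through \eqref{sys}. Since $\frac{d}{dt}\sfE_t[y]=\freq\,(y(t+T)-y(t))$, the averages of $u$ and $B$ are constant exactly when $u$ and $B$ are $T$-periodic. Accordingly, a \emph{non-negative steady-state} is a $T$-periodic $C^1$ pair $(u,B)$ with $u\ge0$ that solves the long-time limit of \eqref{sys}, in which both memory integrals run over $(0,\infty)$.

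We write $\bar y$ for the mean of a periodic function, so that $\bar s=r\freq\one$ and $\bar u$ is the vector $\sfE^\freq_\infty[\mathbf u]$ of \cite{PJH}. In a steady-state, $\bar B=\overline{g(u)}-\bar s$ and $M\bar B+\gamma\bar u=0$, whence
\begin{equation}\label{balance}
\gamma\bar u=M\big(\bar s-\overline{g(u)}\big).
\end{equation}
Replacing the mean uptake by the uptake of the mean gives the algebraic system
\begin{equation}\label{alg}
\gamma v=M\big(\bar s-g(v)\big).
\end{equation}
When $M$ is invertible, as it is for large $\eta$, this is the system $-g(v)+r\freq\one-\gamma M^{-1}v=0$ of \cite{PJH}.

\section{Main results}\label{sec:main}

\subsection{Periodic response}

Put $a:=V/K$ and split the uptake as
\[
g(x)=ax-h(x),\qquad h(x):=\frac{ax^2}{K+x}.
\]
On $[0,\infty)$, the function $h$ is non-negative, strictly increasing, strictly convex, and $a$-Lipschitz. Equation \eqref{sysa} now reads $u'+au=w+B$, with $w:=s+h(u)$.

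We solve the linear part by Fourier series. Let $\omega_n:=2\pi n\freq$, $p_n:=a+i\omega_n$, and
\[
\hat y_n:=\freq\int_0^Ty(t)e^{-i\omega_nt}dt,\qquad
(k*y)(t):=\freq\int_0^Tk(t-\tau)y(\tau)\,d\tau,\qquad
G_n:=\int_0^\infty G(\tau)e^{-i\omega_n\tau}d\tau.
\]
The Laplace transform of $E_1(\sigma\tau)$ is $p^{-1}\log(1+p/\sigma)$ \cite[(6.14.1)]{DLMF}. After the first equation is used to eliminate $\hat u_n$ from the second, the steady-state equations become
\begin{equation}\label{modes}
p_n\hat u_n=\hat w_n+\hat B_n,\qquad(\eta I+Z_n)\hat B_n=-\frac{\gamma}{p_n}\hat w_n,\qquad
Z_n:=\Big(\frac{\gamma}{p_n}-\log\Big(1+\frac{i\omega_n}{\sigma}\Big)\Big)I+G_n.
\end{equation}
As $n\to\pm\infty$, the imaginary part of the logarithm tends to $\pm\pi/2$, while $\gamma/p_n\to0$ and, by the Riemann--Lebesgue lemma, $G_n\to0$. Since $\eta$ is real and $\pi/2>1$, there is an $n_0$, independent of $\varepsilon$, such that
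\begin{equation}\label{Q}
Q_n:=(\eta I+Z_n)^{-1}\ \text{ exists and }\ \|Q_n\|\le1\qquad\text{for }|n|\ge n_0.
\end{equation}
Whenever $Q_n$ exists, \eqref{modes} is equivalent to
\begin{equation}\label{solved}
\hat B_n=-\gamma p_n^{-1}Q_n\hat w_n,\qquad \hat u_n=R_n\hat w_n,\qquad R_n:=p_n^{-1}I-\gamma p_n^{-2}Q_n.
\end{equation}
If all $Q_n$ exist, the $R_n$ are the Fourier coefficients of the real, bounded, $T$-periodic kernel
\begin{equation}\label{R}
R(t):=\rho(t)I-\gamma\sum_{n\in\mathbb Z}p_n^{-2}Q_ne^{i\omega_nt},\qquad
\rho(t):=\frac{Te^{-at}}{1-e^{-aT}}\quad(0\le t<T),
\end{equation}
whose mean is $R_0=M(aM+\gamma I)^{-1}$. Our hypothesis expresses that, under linear uptake, a release never produces a negative amount:
\begin{equation}\label{P}
\eta>0,\qquad\text{all $Q_n$ exist},\qquad R(t)\ge0\ \text{ for all }t.\tag{P}
\end{equation}
It does not involve $r$, $\theta$, the phases, or the firing set.

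\begin{lemma}[Positive response]\label{lem}
Fix the sites and $D,\sigma,c,V,K,\freq$. Then \eqref{P} holds for all sufficiently small $\varepsilon$.
\end{lemma}

\begin{proof}
As $\varepsilon\to0$, we have $\eta\to\infty$ while $Z_n$ stays fixed, so $Q_n\to0$ for each $n$. Together with \eqref{Q}, this shows that for small $\varepsilon$ all $Q_n$ exist and have norm at most $1$. Dominated convergence in \eqref{R} gives $R_{jj}\to\rho$ uniformly, and $\inf\rho>0$.

For $j\ne k$, insert the identity $\eta^2Q_n=\eta I-Z_n+Z_n^2Q_n$ into \eqref{R}. Since $\|Z_n\|=O(\log|n|)$, the series $\sum|p_n|^{-2}\|Z_n\|^2$ converges. Dominated convergence therefore gives, uniformly in $t$,
\[
\frac{\eta^2}{\gamma}R_{jk}(t)\longrightarrow\sum_np_n^{-2}(G_n)_{jk}e^{i\omega_nt}
=\int_0^\infty G_{jk}(\tau)\,(\rho*\rho)(t-\tau)\,d\tau\ \ge\ M_{jk}(\inf\rho)^2>0.\qedhere
\]
\end{proof}

\subsection{Existence, uniqueness, and bounds}

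\begin{proposition}[Period-averaged steady-state]\label{main}
Assume \eqref{P}, which holds in particular for sufficiently small $\varepsilon$. For any firing set, any phases, and any $r,\theta>0$, there is exactly one non-negative steady-state $(u,B)$, system \eqref{alg} has exactly one solution $v\ge0$, and
\[
v\ \le\ \bar u\ \le\ \frac{r\freq}{\gamma}M\one.
\]
If at least one varicosity fires, then $v_j<\bar u_j$ for every $j$.
\end{proposition}

\begin{proof}
\emph{Existence and uniqueness.} Let $X$ be the set of continuous $T$-periodic functions with values in $[0,\infty)^N$. By \eqref{P},
\[
\Phi(u):=R*\big(s+h(u)\big)
\]
maps $X$ into itself. By \eqref{solved}, every non-negative steady-state is a fixed point of $\Phi$, and $u$ determines $B$. Conversely, given a fixed point, define $B$ by \eqref{solved}. Both multipliers there are $O(1/|n|)$, so $u\in H^1$, hence $w\in H^1$, and hence $u,B\in H^2\subset C^1$. Thus $(u,B)$ is a steady-state.

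The matrix $M$ has positive entries, so by Perron's theorem $M\phi=\mu\phi$ for some $\mu>0$ and some vector $\phi>0$. Then
\[
aR_0\phi=q\phi,\qquad q:=\frac{a\mu}{a\mu+\gamma}<1.
\]
If $|u-\tilde u|\le\lambda\phi$ at all times, then $|\Phi(u)-\Phi(\tilde u)|\le a\lambda R_0\phi=q\lambda\phi$. So $\Phi$ is a contraction of $X$ in the norm $\max_{j,t}|u_j(t)|/\phi_j$, and it has exactly one fixed point.

\emph{Bounds.} By the same estimate, $\Psi(x):=R_0(\bar s+h(x))$ is a contraction of $[0,\infty)^N$. Multiplying $v=\Psi(v)$ by $aM+\gamma I$ turns it into \eqref{alg}, which therefore has exactly one non-negative solution. Taking the mean of $u=\Phi(u)$ and applying Jensen's inequality gives $\bar u\ge\Psi(\bar u)$. Since $\Psi$ preserves order,
\[
\bar u\ \ge\ \Psi(\bar u)\ \ge\ \Psi^2(\bar u)\ \ge\ \cdots\ \longrightarrow\ v.
\]
The upper bound follows from \eqref{balance}, because $M\overline{g(u)}\ge0$.

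\emph{Strictness.} Suppose that some site fires. A constant $u$ would give $R_n\hat s_n=0$ for all $n\neq0$, whereas $p_nR_n\to I$ and Gaussian pulses have $\hat s_n\ne0$. So $u$ is not constant, and by strict convexity $y:=\overline{h(u)}-h(v)\ge0$ is nonzero. So is $z:=\bar u-v=R_0y$, since $a\phi^{\top}z=q\phi^{\top}y$. If $z_k>0$ and $z_j=0$, then $y_k>0$ and hence $(R_0)_{jk}=0$. The span of $\{e_k:z_k>0\}$ is thus invariant under $R_0$, and therefore under $M=\gamma R_0(I-aR_0)^{-1}$. As $M$ has no zero entry, $z>0$.
\end{proof}

\section{Range of validity}\label{sec:range}

The statement in \cite{PJH} has no explicit counterpart of \eqref{P}. The following converse shows that no weaker condition on the sites and on $D,\sigma,c,V,K,\freq,\varepsilon$ can replace it.

\begin{proposition}[Necessity]\label{nec}
Fix the sites and $D,\sigma,c,V,K,\freq,\varepsilon$. If the conclusions of Proposition~\ref{main} hold for every single firing site and all $r,\theta>0$, then \eqref{P} holds.
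\end{proposition}

The proof is given in Appendix~\ref{app}.

\subsection{Three varicosities without a non-negative steady-state}

Place three sites on a line with unit spacing, and take $\varepsilon=0.075$, $\sigma=100D$, and $\gamma=a/10$. Then
\[
\eta\approx0.807,\qquad M_{12}=M_{23}=2K_0(10)\approx3.556\cdot10^{-5},\qquad M_{13}=2K_0(20)\approx1.148\cdot10^{-9}.
\]
The neighborhoods are disjoint, and $M$ is positive definite. The matrix $Q_0^{-1}=M+(\gamma/a)I$ has diagonal entries $d\approx0.907$, while $M_{12}^2/M_{13}\approx1.10$. By Cramer's rule,
\[
(Q_0)_{31}=(M_{12}^2-d\,M_{13})\det Q_0>0,\qquad\text{so}\qquad (R_0)_{31}<0.
\]
Let only the first site fire. If non-negative steady-states existed along a sequence $r\to0$, estimate \eqref{small} of the appendix would give $\bar u_3=r\freq(R_0)_{31}+O(r^2)<0$. Hence none exists for small $r$, although $M$ is invertible.

\subsection{Single row with the default parameters}

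The proofs of the assertions about $v$ and of the bounds use only $\eta>0$ and $R_0\ge0$, which is a finite check. Take five collinear sites with spacing $4$ and the values of \cite[Table 2]{PJH}. Then $\eta\approx8.63$ and $a/\gamma<0.0177$, and the off-diagonal entries of $G_0$ are approximately $1.131$, $0.376$, $0.140$, and $0.055$. By diagonal dominance, $M$ is positive definite. Hence $R_0$ has positive diagonal and $\|Q_0\|\le a/\gamma$. With $d=\eta+\gamma/a$, we have
\[
d^2Q_0=dI-G_0+G_0Q_0G_0.
\]
The columns of $G_0$ have squared length below $2.85$, so the entries of the last term are below $0.051$. Thus $Q_0$ is negative off the diagonal, and $R_0>0$. For these parameters, \eqref{alg} therefore has a unique non-negative solution, and every non-negative steady-state obeys both bounds, at any firing frequency. We do not claim that \eqref{P} holds for them.

\section{Discussion}\label{sec:disc}

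Working with the periodic solution itself closes the steady-state problem. A single sign condition then makes $\Phi$ a contraction of the non-negative cone and converts Jensen's inequality into a bound on the mean. The argument does not invert $M$ or return to the PDE. Apart from the strict inequality, it applies unchanged to any non-negative $C^1$ periodic release with mean $r\freq\one$. It also shows that, under \eqref{P}, the iterates of $\Phi$ and $\Psi$ converge geometrically to $u$ and $v$.

The threshold in Lemma~\ref{lem} is not explicit, and it is obtained with $c$ fixed, as in the derivation of \eqref{sys}. When \eqref{P} fails, a non-negative steady-state may still exist for a particular release amount and pulse width. We do not decide such individual cases.

Finally, Proposition~\ref{main} concerns the steady-state and does not assert convergence to it from rest. Such convergence fails for \eqref{sys} taken literally. Indeed, let $N=1$ and $\eta>0$, and consider a bounded solution with $u\ge0$ and $B(0)=0$. Integrating \eqref{sysb} once and taking Laplace transforms gives
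\[
\big(\log(1+p/\sigma)-\eta\big)\,\mathcal L[B](p)=\gamma\,\mathcal L[u](p),\qquad p>0.
\]
The left side vanishes at $p=\sigma(e^\eta-1)$, which forces $u\equiv0$. This rate is of order $\varepsilon^{-2}$, beyond the time scales that the reduction resolves, and the corresponding pole is identified as spurious in \cite[Section 2]{PW}. Attraction is therefore a question for the underlying PDE--ODE model.

\appendix
\section{Necessity of the positivity condition}\label{app}

Assume only that $\eta>0$. Let site $k$ alone fire, with $\theta$ fixed and, after a shift of time, with phase zero. Suppose that non-negative steady-states exist along a sequence $r\to0$. By \eqref{balance}, $\bar u=O(r)$. Since $0\le h(u)\le au$, also $\bar w=O(r)$. The Fourier coefficients of a non-negative function are bounded by its mean, so $\hat u_n$ and $\hat w_n$ are $O(r)$ uniformly in $n$. For $|n|\ge n_0$, \eqref{Q} and \eqref{solved} improve this to $\hat u_n=O(r/|n|)$. Parseval's identity and $h(x)\le ax^2/K$ now give
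\begin{equation}\label{small}
\overline{h(u)}=O(r^2).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{nec}]
When site $k$ alone fires, the bounds read $0\le v_k<\bar u_k\le r\freq\eta/\gamma$, so $\eta>0$. By \eqref{small}, as $r\to0$ the vector $\hat w_n/r$ tends to $\hat s_n/r=\freq e^{-\theta^2\omega_n^2/2}e_k$. By \eqref{modes}, $e_k$ then lies in the range of $\eta I+Z_n$. This holds for all $k$ and $n$, so every $Q_n$ exists.

The kernel $R$ is therefore defined and bounded, and \eqref{small} gives $0\le u/r=R*(s/r)+O(r)$. Letting $r\to0$, we obtain
\[
\int_{\mathbb R}R(t-\tau)e_k\,\delta_\theta(\tau)\,d\tau\ge0.
\]
Letting $\theta\to0$ gives $R(t)e_k\ge0$ for $t\notin T\mathbb Z$, and then for all $t$ by right-continuity. Since $k$ was arbitrary, \eqref{P} holds.
\end{proof}

\end{document}
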